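\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ov}{\overline}
\newcommand{\tame}{{\rm tame}}

\begin{document}

\title{On discrimination between classes of distribution tails
with and without a separating function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that two classes of tails described by first-order sentences
can be discriminated from the $o(n)$ largest observations, with no
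ordering and no separating function. We assume that the sampled tail
is a distortion, of a prescribed kind, of a tame member of its class
(o-minimal, with a known growth bound), and that the classes stay
disjoint under such distortions. The sampled law may be discrete or
oscillating and need not determine the tame member. In the opposite
direction, consider arbitrary ordered classes closed under asymptotic
equivalence of log-tails. We prove that a consistent test based on
$n^{o(1)}$ largest observations exists if and only if a separating
function does, and that this range is sharp.
\end{abstract}

\section{Introduction}

Consider independent observations $X_1,\ldots,X_n$ with a common
distribution function (d.f.) $F$. Write $\ov F=1-F$ and
$\Lambda_F=-\ln\ov F$, and let $\cF$ be the set of continuous d.f.s
with $\ov F>0$ everywhere. The word \emph{eventually} means ``for all
large $x$''. Two classes $A_0,A_1\subset\cF$ are \emph{ordered} if
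\[
\ov G(x)/\ov H(x)\to0\quad(x\to\infty)\qquad
\text{for all } G\in A_0,\ H\in A_1 .
\]

Rodionov \cite{R18} posed the problem of testing one such class
against the other without assuming a maximum domain of attraction. He
solved it by a Hill-type test when there is a \emph{separating} d.f.\
$F_0$. This means that for all $G\in A_0$, $H\in A_1$ and some
$\varepsilon\in(0,1)$ depending on them, the ratios
\begin{equation}\label{B}
\ov G^{\,1-\varepsilon}/\ov F_0\quad\text{and}\quad
\ov F_0^{\,1-\varepsilon}/\ov H
\end{equation}
are eventually nonincreasing. He also noted that heavy and super-heavy
tails have no such $F_0$. The later general procedures
\cite{KR,R24} again require separable classes. Other tests are designed
for one particular hypothesis, such as super-heavy \cite{FHN} or
Weibull-type \cite{GG} behavior. Two questions arise: what can be
tested without a separating function, and when is one necessary?

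Our answer to the first question is that \emph{for tame tails,
identifiability is enough} (Theorem~\ref{T1}). The classes may be any
two that are described by first-order sentences. This covers the usual
definitions through limits, derivatives, quantiles and unknown
parameters. The sampled tail must lie within prescribed bounds around
an unknown tame member of its class, for instance within constant
factors of it, or merely on one side of it. Tameness means o-minimality
together with a known growth bound, and the standard continuous families
have this property. The only condition on the pair of classes is that
they remain disjoint after the permitted distortions. The same
principle holds for estimation and for indirect observations
(Theorem~\ref{T2}).

The general background is the theorem of Dembo and Peres \cite{DP} that
hypotheses contained in disjoint $F_\sigma$ sets can be discriminated;
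see \cite{Erm,BSGM} for later topological criteria. These criteria do
not say how to find the sets, and tail classes are defined with several
alternating quantifiers. Distortion adds a further difficulty: even an
infinite sample does not reveal the tame function about which the
hypothesis is made. Proposition~\ref{P} deals with both points. For any
sentence, it places all tame solutions in a $\sigma$-compact set
\emph{every} member of which, tame or not, is a solution.

Our answer to the second question needs neither tameness nor a
description. Let two ordered classes be closed under the relation
$\Lambda_{F'}\sim\Lambda_F$, as the Weibull, log-Weibull and super-heavy
classes are. If any test based on $n^{o(1)}$ largest observations
discriminates between them, then a possibly discontinuous $F_0$ makes
the ratios \eqref{B} eventually bounded, and the sample maximum alone
gives a consistent test (Theorem~\ref{T3}). Neither the range
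$n^{o(1)}$ here nor the growth bound above can be relaxed, in the sense
of Theorem~\ref{T4}.

Some ingredients are classical. Testing through an increasing sequence
of closed sets is the method of \cite{DP}. Our use of a growth bound
follows the {\L}ojasiewicz inequalities of o-minimal geometry
\cite{DM}. The diagonal interpolation in the proof of Theorem~\ref{T3}
goes back to du Bois-Reymond and Hadamard, and the example in
Theorem~\ref{T4}(ii) uses a standard gap of sets of integers; see
\cite{Tod}.

Section~2 introduces the model and the tests, Section~3 states the
results, and Section~4 contains the proofs. The results concern
existence and asymptotics. The test of Theorem~\ref{T1} is obtained by
compactness, and we make no claim about moderate sample sizes.

\section{The model and the tests of discrimination}

A \emph{formula} is built from real variables and constants, the symbols
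$+,\cdot,<,=$, logical connectives, quantifiers over $\R$, and finitely
many function symbols $T_0,\ldots,T_h$. The symbol $T_0$ has one
argument, and the others may have several. A \emph{sentence} is a
formula with no free variables. The symbols are always interpreted by a
tuple $T=(T_0,\ldots,T_h)$ of everywhere defined continuous real
functions. A set or function is \emph{definable} from $T$ if it is given
by a formula. Fix once and for all a function
$E\colon[1,\infty)\to[1,\infty)$.

\begin{definition}
A tuple $T$ is tame if every subset of $\R$ definable from $T$ is a
finite union of points and intervals (o-minimality), and every function
$f\colon\R\to\R$ definable from $T$ satisfies $f\le E$ eventually.
\end{definition}

\begin{definition}
The class $A$ described by a sentence $\varphi$ consists of all
$G\in\cF$ such that $\varphi$ holds for some tuple $T$ with
$T_0=\ov G$. If $T$ can be chosen tame, we write $G\in A^\tame$.
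\end{definition}

A described class always comes with its sentence. Limits, derivatives,
inverses and suprema are expressed by quantifiers. The auxiliary symbols
supply the exponential, through $T_1'=T_1$, $T_1(0)=1$, and integrals,
through conditions such as $T_2'=T_0$.

In the examples we let $E$ grow faster than every iterated exponential.
The Pfaffian closure of the real field with restricted analytic
functions is o-minimal \cite{Sp}, and each of its functions is
eventually bounded by an iterated exponential \cite{LMS}. It contains
$\exp$ and is closed under antiderivatives in one variable. Hence the
normal, gamma, Weibull, log-normal, Student, Pareto and log-Pareto
tails, their finite mixtures and their integrals are jointly tame. The
tame functions do not all lie in one o-minimal structure: by \cite{RSW},
every smooth function on a compact interval is a sum of two functions,
each definable in a polynomially bounded o-minimal structure. Our tests
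do not know the structure.

The sampled d.f.\ will be tied to a tame one only by inequalities. A
\emph{transform} is a map
\[
G\mapsto C\,\ov G(sx+c)^b,\qquad C,s,b>0,\quad c\in\R .
\]

\begin{definition}
A tolerance $P$ is a finite or countable set of pairs $(L,U)$, where
$L$ is a transform or the constant $0$, and $U$ is a transform or the
constant $1$. For $A\subset\cF$, let $A[P]$ be the set of all d.f.s $F$,
continuous or not, such that
\[
LG\le\ov F\le UG\quad\text{eventually}
\]
for some $G\in A$ and some $(L,U)\in P$.
\end{definition}

Tolerances allow for rounding, bounded measurement errors, bounded
selection bias and oscillating factors. They impose no smoothness on $F$
and no restriction on its body.

\begin{example}
The Fr\'echet domain of attraction is described by ``there is
$\alpha>0$ such that $T_0(\lambda x)/T_0(x)\to\lambda^{-\alpha}$ for all
$\lambda>0$''. The super-heavy tails are described by
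``$x^\alpha T_0(x)\to\infty$ for all $\alpha>0$''. These classes are
ordered but not separable \cite[Example~3]{R18}. The classes with
$\int_0^\infty\ov G\,dx$ finite and infinite are also described, and
they are not even ordered. Corollary~\ref{C}{\rm(i)} below applies to
both pairs.
\end{example}

\begin{example}
Let $A_0$ be described by ``$T_0(x)\asymp x^{-\alpha}$ for some
$\alpha>0$'', where $\asymp$ means that the ratio is eventually bounded
away from $0$ and $\infty$. Let $A_1$ be its complement. The classes are
interleaved, since $A_1$ contains all tails $x^{-\alpha}\ln x$.
Corollary~\ref{C}{\rm(ii)} applies, and its null hypothesis includes the
St.~Petersburg law, which lies in no maximum domain of attraction. The
power tails may be replaced by, say, the log-normal tails with unknown
parameters.
\end{example}

\begin{example}
Let $A_\theta$, $\theta>0$, consist of those $G$ for which $\Lambda_G$
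is regularly varying with index $\theta$. Let $P$ contain all pairs of
transforms with rational parameters. Every $F\in A_\theta[P]$ has
$\ln\Lambda_F(x)/\ln x\to\theta$, so these sets are disjoint. Thus
Theorem~\ref{T1} applies to $\theta=2$ against $\theta\ne2$.
\end{example}

Let $X_{(1)}\le\ldots\le X_{(n)}$ be the order statistics, and put
\[
S_{k,n}(x)=\frac1n\sum_{i=n-k+1}^n I(X_{(i)}>x).
\]
Given $z$ and $\epsilon>0$, we say that a pair of functions $(\ell,u)$
\emph{fits} the sample if
\begin{equation}\label{fit}
\ell(x)-\epsilon\le S_{k,n}(x)\le u(x)+\epsilon
\quad\text{for all }x\ge z .
\end{equation}
Our first test uses a compact family of pairs $(LG,UG)$ with $G\in A_0$,
and rejects the null hypothesis if none of them fits. The family and the
numbers $k,z,\epsilon$ depend on $n$ and are chosen in Section~4. Our
second test uses a d.f.\ $F_0$ and rejects the null hypothesis if
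\begin{equation}\label{max}
X_{(n)}>\inf\{x:\ \ov F_0(x)\le1/n\}.
\end{equation}

\section{Main results}

A sequence $k_n$ is \emph{intermediate} if $k_n\to\infty$ and
$k_n/n\to0$.

\begin{theorem}\label{T1}
Let $r_n>0$, $r_n\to\infty$ and $r_n/n\to0$.

{\rm(i)} Let $A_0,A_1$ be described classes and $P_0,P_1$ tolerances
with
\[
A_0[P_0]\cap A_1[P_1]=\emptyset .
\]
Then there are an intermediate sequence $k_n$ and a test of
$F\in A_0^\tame[P_0]$ against $F\in A_1^\tame[P_1]$, based on the $k_n$
largest observations, whose error probability is at most $2e^{-r_n}$ for
every such $F$ and all $n\ge n_0(F)$.

{\rm(ii)} Let $A_\theta$, $\theta\in\R$, be described by one formula
with the free variable $\theta$, and let the sets $A_\theta[P]$ be
pairwise disjoint for a tolerance $P$. Then there are an intermediate
sequence $k_n$ and an estimator $\hat\theta_n$, based on the $k_n$
largest observations, such that
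\[
\Pr\bigl(|\hat\theta_n-\theta|>k_n/n\bigr)\le2e^{-r_n}
\]
for all $\theta$, all $F\in A_\theta^\tame[P]$ and all $n\ge n_0(F)$.
\end{theorem}

With $r_n=\sqrt n$, the test almost surely makes finitely many errors
and the estimator is strongly consistent. Two choices of tolerance are
of particular interest.

\begin{corollary}\label{C}
Let $A_0,A_1$ be described classes. A test as in
Theorem~\ref{T1}{\rm(i)} exists in each of the following problems.

{\rm(i)} The hypotheses are ``$\ov F\le\ov G$ eventually for some
$G\in A_0^\tame$'' and ``$\ov F\ge\ov H$ eventually for some
$H\in A_1^\tame$''. The assumption is that no $G\in A_0$, $H\in A_1$
satisfy $\ov H\le\ov G$ eventually. This holds for all ordered classes.

{\rm(ii)} The hypotheses are ``$\ov F\asymp\ov G$ for some
$G\in A_i^\tame$'', $i=0,1$. The assumption is that no $G\in A_0$,
$H\in A_1$ satisfy $\ov G\asymp\ov H$.
\end{corollary}

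If the whole sample may be used, the link between the hypothesis and the
data can be much more general. Let $\cC$ be the space of tuples $T$, for
a fixed list of symbols, with the topology of locally uniform
convergence. Let $\mathcal P$ be the space of probability measures on
$\R^d$ with the weak topology.

\begin{theorem}\label{T2}
Let $\Omega_0,\Omega_1\subset\cC$ be the sets of solutions of two
sentences, and let $\rho$ be a relatively $F_\sigma$ subset of
$(\Omega_0\cup\Omega_1)\times\mathcal P$. Say that $T$ produces $Q$ if
$(T,Q)\in\rho$. Suppose that no $Q$ is produced both by a member of
$\Omega_0$ and by a member of $\Omega_1$. Then there is a test which, on
an i.i.d.\ sample from any $Q$ produced by a tame $T\in\Omega_i$, almost
surely outputs $i$ for all large $n$.
\end{theorem}

We now turn to necessary conditions. A test is \emph{consistent} if its
error probability tends to zero for each d.f.\ in $A_0\cup A_1$. We need
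less. Let $\pi_n(F)$ be the rejection probability of a possibly
randomized test. The test \emph{discriminates} between $A_0$ and $A_1$
if for some $\beta\in(0,1)$
\begin{equation}\label{beta}
\limsup_n\pi_n(G)<\beta<\liminf_n\pi_n(H)
\qquad\text{for all }G\in A_0,\ H\in A_1 .
\end{equation}
This covers every test with asymptotic level $\alpha<1$ and power
tending to one. A class $A\subset\cF$ is \emph{log-closed} if $F\in A$,
$F'\in\cF$ and $\Lambda_{F'}\sim\Lambda_F$ imply $F'\in A$. It is
\emph{strongly log-closed} if the same holds with $\asymp$ in place of
$\sim$.

\begin{theorem}\label{T3}
Let $A_0,A_1\subset\cF$ be nonempty and $1\le k_n\le n$. Assume that
either both classes are log-closed and $\ln k_n/\ln n\to0$, or both are
strongly log-closed and $\limsup\ln k_n/\ln n<1$.

{\rm(i)} If some test based on the $k_n$ largest observations
discriminates between $A_0$ and $A_1$, then some test based on $X_{(n)}$
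alone is consistent.

{\rm(ii)} If the classes are ordered, such tests exist if and only if
there is a d.f.\ $F_0$, not necessarily continuous, such that for all
$G\in A_0$, $H\in A_1$ and some $\varepsilon=\varepsilon(G,H)\in(0,1)$
\begin{equation}\label{sep}
\ov G^{\,1-\varepsilon}\le\ov F_0,\qquad
\ov F_0^{\,1-\varepsilon}\le\ov H\qquad\text{eventually}.
\end{equation}
In that case, for large $n$, the error probability of the test
\eqref{max} is at most $n^{-\varepsilon}$ under $G$ and at most
$\exp(-n^{\varepsilon})$ under $H$.
\end{theorem}

Condition \eqref{sep} is Rodionov's condition with monotonicity of the
ratios \eqref{B} replaced by boundedness. The last result concerns the
sharpness of our assumptions.

\begin{theorem}\label{T4}
{\rm(i)} Let $V$ be a family of positive functions, each eventually
convex and decreasing to zero. Let $A_0$ consist of all $F\in\cF$ with
$\ov F(x)=1/x$ eventually. Let $A_1$ consist of all $F\in\cF$ with
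$\ov F(x)=1/x+v(x)$ eventually for some $v\in V$. If any test, even one
using the whole sample, discriminates between $A_0$ and $A_1$, then a
single function eventually bounds every $1/v$, $v\in V$.

{\rm(ii)} Let $1\le k_n\le n$ be nondecreasing with
$\limsup\ln k_n/\ln n>0$. Then there are ordered log-closed classes
that admit a consistent test based on the $k_n$ largest observations,
although no $F_0$ satisfies $\ov G\le\ov F_0\le\ov H$ eventually for all
$G\in A_0$, $H\in A_1$.
\end{theorem}

Positive convex functions can decay arbitrarily fast. So part (i) shows
that Theorem~\ref{T1} fails with $A_i$ in place of $A_i^\tame$. Moreover,
if $f\to\infty$ is definable in an o-minimal structure, then $1/f$ is
eventually convex and decreasing. Hence Theorem~\ref{T1} can hold over a
collection of o-minimal structures only if they have a common growth
bound $E$.

\section{Auxiliary results and proofs}

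\subsection{Auxiliary results}

We use three facts about o-minimal expansions of the real field
\cite[Chapters 3, 4 and 6]{vdD}.
\begin{itemize}
\item[(O1)] A definable set with nonempty fibers over a definable set
$D$ contains the graph of a definable function on $D$.
\item[(O2)] The domain of a definable function can be partitioned into
finitely many definable cells, on each of which the function is
continuous.
\item[(O3)] A nonempty definable set $C$ satisfies
$\dim(\operatorname{cl}C\setminus C)<\dim C=\dim\operatorname{cl}C$,
where $\dim\emptyset=-\infty$.
\end{itemize}
The main step is the following.

\begin{proposition}\label{P}
For every sentence $\varphi$ there is a $\sigma$-compact set
$K\subset\cC$ such that
\[
\{T\text{ tame}:\ \varphi\text{ holds for }T\}\ \subset\ K\ \subset\
\{T\in\cC:\ \varphi\text{ holds for }T\}.
\]
\end{proposition}

The first lemma turns compactness into a procedure that uses only the
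largest observations. Let $F_n$ be the empirical d.f.

\begin{lemma}\label{L1}
Let $\cB$ be a $\sigma$-compact set of triples
$(\ell,u,\theta)\in C(\R)^2\times\R$, with each $\ell$ nonincreasing and
tending to zero. Suppose that any two triples with $\theta\ne\theta'$
satisfy
\begin{equation}\label{apart}
\max(\ell,\ell')(x)>\min(u,u')(x)\quad\text{for arbitrarily large }x .
\end{equation}
Let $0<\epsilon_n\to0$. Then there are an intermediate sequence $k_n$,
integers $z_n$ and compact sets $\cB^{(n)}\subset\cB$ with the following
property, where fitting means \eqref{fit} with $k_n,z_n,\epsilon_n$.

Suppose $(\ell,u,\theta)\in\cB$ and $\ell\le\ov F\le u$ eventually. Then
for all large $n$, on the event $\sup|F_n-F|\le\epsilon_n$, this triple
lies in $\cB^{(n)}$ and fits, and every fitting triple
$(\ell',u',\theta')\in\cB^{(n)}$ has $|\theta'-\theta|<k_n/n$.
\end{lemma}

The second lemma replaces a test by a coloring of the plane.

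\begin{lemma}\label{L2}
Under the assumptions of Theorem~\ref{T3}, let a test based on the $k_n$
largest observations satisfy \eqref{beta}. Put
\[
d_n=\ln k_n+\sqrt{\ln n},\qquad
I_n(F)=\{x:\ |\Lambda_F(x)-\ln n|<d_n\}.
\]
There are Borel functions $\lambda_n\colon\R\to[0,1]$ such that, for
each $G\in A_0$, $H\in A_1$ and all large $n$, we have
$\lambda_n<\beta$ on $I_n(G)$ and $\lambda_n>\beta$ on $I_n(H)$.
\end{lemma}

\subsection{The proof of the proposition}

Let $\cZ_d$ be the space of closed subsets of $\R^d$, including the
empty set. Here $D^j\to D$ means that $\dist(x,D^j)\to\dist(x,D)$ for
all $x$, with $\dist(x,\emptyset)=\infty$. This space is compact and
metrizable \cite[Chapter~4]{RW}. If $D^j\to D$, then every point of $D$
is a limit of points $x^j\in D^j$, and every cluster point of such a
sequence lies in $D$. Recall also that projection along a compact factor
maps closed sets to closed sets, and hence $F_\sigma$ sets to $F_\sigma$
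sets.

Every formula is equivalent, for all $T$, to a string of quantifiers
followed by one equation $p(x;T)=0$, where $p$ is a term. To see this,
take a prenex form and push negations to the atomic formulas. Replace
$a<b$, $a\le b$ and $a\ne b$ by
\[
\exists z\ (b-a)z^2=1,\qquad \exists z\ b-a=z^2,\qquad
\exists z\ (b-a)z=1 .
\]
Then move the new quantifiers out and combine the equations by products
and sums of squares. Every term is jointly continuous in $(x,T)$.

Let $\psi$ be a formula of this form whose free variables are among the
coordinates of $x\in\R^d$, and let $\psi(T)\subset\R^d$ be its truth
set. We claim that there is an $F_\sigma$ set
$\Gamma\subset\cC\times\cZ_d$ such that
\begin{itemize}
\item[(a)] if $(T,D)\in\Gamma$, then $D\subset\psi(T)$;
\item[(b)] if $T$ is tame and $D\subset\psi(T)$ is closed and definable
from $T$, then $(T,D)\in\Gamma$.
\end{itemize}
We use induction on the number of quantifiers, for all $d$ at once.

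\emph{No quantifiers.} Take the closed set
$\Gamma=\{(T,D):\ p(\cdot\,;T)=0\text{ on }D\}$.

\emph{The case $\psi=\forall y\,\chi(x,y)$.} Take the preimage of the
set constructed for $\chi$ under the continuous map
$(T,D)\mapsto(T,D\times\R)$.

\emph{The case $\psi=\exists y\,\chi(x,y)$.} Regard $\chi$ as a formula
in $(x,y,w)\in\R^{d+2}$, where $w$ is a dummy variable. Let
$\Gamma'\subset\cC\times\cZ_{d+2}$ be the set constructed for it. Put
$D_{d+1}=\emptyset$. For $m\in\N$, let $W_m$ be the set of all
$(D_0,\ldots,D_d,D')\in\cZ_d^{\,d+1}\times\cZ_{d+2}$ such that, for all
$0\le i\le d$, $r\in\N$ and $x\in\R^d$,
\begin{equation}\label{cert}
\begin{gathered}
x\in D_i,\quad |x|<r,\quad \dist(x,D_{i+1})>1/r\\
\Longrightarrow\quad
(x,y,w)\in D'\ \text{ for some $y,w$ with }\ |y|+|w|\le mE(r).
\end{gathered}
\end{equation}

The set $W_m$ is closed. Indeed, take a convergent sequence in $W_m$,
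indexed by $j$, and let $x$ satisfy the premise of \eqref{cert} for the
limit. Choose $x^j\in D_i^j$ with $x^j\to x$. The two strict
inequalities hold for $x^j$ and $D^j_{i+1}$ when $j$ is large. The
resulting pairs $(y^j,w^j)$ are bounded, and any cluster point gives the
conclusion of \eqref{cert}.

Let $\Gamma$ consist of the pairs $(T,D_0)$ for which there exist $m$
and $D_1,\ldots,D_d,D'$ with
\[
(D_0,\ldots,D_d,D')\in W_m,\qquad (T,D')\in\Gamma' .
\]
This is a projection of an $F_\sigma$ set along a compact factor, so it
is $F_\sigma$.

To check (a), let $x\in D_0$ and take the largest $i$ with $x\in D_i$.
The premise of \eqref{cert} holds for large $r$. So some point $(x,y,w)$
lies in $D'\subset\chi(T)$, and $x\in\psi(T)$. No tameness is used here.

To check (b), use (O1) to choose a definable $\sigma\colon D\to\R$ such
that $\chi(x,\sigma(x))$ holds on $D$. Put $D_0=D$. Given a closed
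definable set $D_i\subset D$, partition it by (O2) into cells on which
$\sigma$ is continuous. Let $D_{i+1}\subset D_i$ be the closure of the
union of the sets $\operatorname{cl}C\setminus C$ over these cells. By
(O3) the dimension drops at each step until the set is empty, so indeed
$D_{d+1}=\emptyset$. A point of $D_i\setminus D_{i+1}$ lies in the
closure of no cell other than its own. Hence $\sigma$ is continuous on
$D_i\setminus D_{i+1}$. With $1/\infty=0$, define
\[
D'=\bigcup_{i=0}^d\Bigl\{\Bigl(x,\ \sigma(x),\
\frac1{\dist(x,D_{i+1})}\Bigr):\ x\in D_i\setminus D_{i+1}\Bigr\}.
\]
Each set in this union is closed, since along a convergent sequence the
last coordinate keeps $x$ away from $D_{i+1}$. Thus $D'$ is a closed
definable subset of $\chi(T)$, and $(T,D')\in\Gamma'$ by induction.

For real $r\ge1$, let $f(r)$ be the maximum of
$|\sigma(x)|+1/\dist(x,D_{i+1})$ over all $i\le d$ and all $x$ in the
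compact set
\[
\{x\in D_i:\ |x|\le r,\ \dist(x,D_{i+1})\ge1/r\},
\]
with $\max\emptyset=0$. The function $f$ is finite and definable, so
$f\le E$ eventually. Hence some $m$ satisfies $f(r)\le mE(r)$ for all
$r\in\N$. This gives \eqref{cert} and proves the claim.

Apply the claim to $\varphi$, with $d=1$ and a dummy free variable. The
set $K'=\{T:\ (T,\{0\})\in\Gamma\}$ is $F_\sigma$ and satisfies both
required inclusions. It remains to make it $\sigma$-compact.

Let $M_m$ be the set of $T\in\cC$ such that, for all $i$, all $r\in\N$
and all $|x|,|x'|\le r$,
\[
|T_i(x)|\le mE(r),\qquad
|x-x'|\le\frac1{mE(r)}\ \Longrightarrow\ |T_i(x)-T_i(x')|\le\frac1r .
\]
Each $M_m$ is compact by the Arzel\`a--Ascoli theorem. Let $T$ be tame.
The maximum of $|T_i|$ on the ball of radius $r$ is a finite definable
function of $r$. So is $2/\delta_i(r)$, where $\delta_i(r)$ is the
supremum of all $\delta\le1$ such that $T_i$ changes by at most $1/r$
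between points of that ball at distance at most $\delta$. These
functions are eventually bounded by $E$, so $T$ lies in some $M_m$.
Therefore $K=K'\cap\bigcup_mM_m$ is as required.

\subsection{The proof of Lemma \ref{L1}}

Write $\cB$ as an increasing union of compact sets $\cB_m$. By Dini's
theorem there is an integer $x_m\ge m$ such that $\ell(x_m)\le1/m$ for
all triples in $\cB_m$. The pairs of triples in $\cB_m$ with
$|\theta-\theta'|\ge1/m$ form a compact set. On it the function
\[
\sup_{x\ge x_m}\bigl[\max(\ell,\ell')(x)-\min(u,u')(x)\bigr]
\]
is lower semicontinuous, and it is positive by \eqref{apart}. So it is
bounded below by some $\delta_m>0$.

For large $n$, let $m_n$ be the largest $m\le\sqrt n$ with
$\delta_m>2\epsilon_n$. Then $m_n\to\infty$. Put
\[
k_n=\lceil n/m_n\rceil,\qquad z_n=x_{m_n},\qquad \cB^{(n)}=\cB_{m_n}.
\]
The sequence $k_n$ is intermediate. For large $n$ the given triple lies
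in $\cB^{(n)}$, and $\ell\le\ov F\le u$ on $[z_n,\infty)$. On this
half-line we also have $\ell\le k_n/n$. Since
$S_{k_n,n}=\min(1-F_n,\,k_n/n)$, the triple fits whenever
$\sup|F_n-F|\le\epsilon_n$. If another triple of $\cB^{(n)}$ fits too,
then
\[
\max(\ell,\ell')-\min(u,u')\le2\epsilon_n<\delta_{m_n}
\quad\text{on }[z_n,\infty).
\]
Hence $|\theta-\theta'|<1/m_n\le k_n/n$.

\subsection{The proof of Theorem \ref{T1} and the corollary}

(i) Add to the sentence describing $A_i$ the first-order statement that
$T_0$ is positive and nonincreasing, with limits $1$ at $-\infty$ and
$0$ at $+\infty$. Apply the proposition and project to the coordinate
$T_0$. We obtain classes $K_i$ with
\[
A_i^\tame\subset K_i\subset A_i
\]
whose tails form $\sigma$-compact subsets of $C(\R)$. Transforms are
continuous and tolerances are countable, so the set
\[
\cB=\{(LG,UG,i):\ i\in\{0,1\},\ G\in K_i,\ (L,U)\in P_i\}
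\]
is $\sigma$-compact.

Suppose that \eqref{apart} fails for two triples with different labels.
The function $\max(\ell,\ell')$ is continuous, nonincreasing and tends
to zero, so it eventually equals the tail of some d.f. This d.f.\ lies
in $K_0[P_0]\cap K_1[P_1]$. That is impossible, because
$K_i\subset A_i$.

Apply Lemma~\ref{L1} with $\epsilon_n=(r_n/2n)^{1/2}$. Reject the null
hypothesis if no triple of $\cB^{(n)}$ with label $0$ fits. For
$F\in A_i^\tame[P_i]$ and large $n$, the decision is correct whenever
$\sup|F_n-F|\le\epsilon_n$. The Dvoretzky--Kiefer--Wolfowitz inequality
\cite{Mas}, valid for every d.f., gives
\[
\Pr\bigl(\sup|F_n-F|>\epsilon_n\bigr)\le2e^{-2n\epsilon_n^2}=2e^{-r_n}.
\]

(ii) Replace $\theta$ in the formula by $T_{h+1}(0)$, where $T_{h+1}$ is
a new symbol. Adding a constant function to a tuple preserves tameness.
As in (i), the proposition gives a $\sigma$-compact set of pairs
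$(\ov G,\theta)$ with $G\in A_\theta$, which contains all pairs with
$G\in A_\theta^\tame$. The corresponding triples $(LG,UG,\theta)$,
$(L,U)\in P$, satisfy \eqref{apart} for the same reason as before. The
fitting triples of $\cB^{(n)}$ form a compact set. Let $\hat\theta_n$ be
their smallest label, or $0$ if there are none. Lemma~\ref{L1} and the
same inequality give the result.

Both procedures are measurable. By right continuity it suffices to check
\eqref{fit} at rational points. By compactness, some triple with label
at most $t$ fits if and only if, for every $J$, some such triple
satisfies \eqref{fit} at the first $J$ of these points. The last event
depends only on $J$ discrete random variables.

For part (i) of the corollary, let $P_0$ give the bounds $(0,\ov G)$ and
$P_1$ the bounds $(\ov G,1)$. For part (ii), let both tolerances give the
bounds $(\ov G/m,\,m\ov G)$, $m\in\N$. In each case the assumption of
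the corollary implies $A_0[P_0]\cap A_1[P_1]=\emptyset$.

\subsection{The proof of Theorem \ref{T2}}

Let $K_i\subset\Omega_i$ be given by the proposition. The set of laws
produced by members of $K_i$ is a countable union of projections of
closed sets along compact factors, so it is $F_\sigma$ in $\mathcal P$.
The two sets are disjoint because $K_i\subset\Omega_i$. By \cite{DP},
two disjoint $F_\sigma$ subsets of $\mathcal P$ admit a test that almost
surely makes finitely many errors under each of their members.

\subsection{The proof of Lemma \ref{L2}}

In both cases of Theorem~\ref{T3} we have $d_n\to\infty$ and
$\limsup d_n/\ln n<1$. We consider only $n$ with $0<d_n<\ln n$, and put
$\lambda_n\equiv\beta$ for the finitely many others. For $F\in\cF$ the
set $I_n(F)$ is then a bounded open interval, and its left end tends to
infinity with $n$. Its $F$-probability is
\[
p_n=(e^{d_n}-e^{-d_n})/n,
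\]
and the probability to the right of it is $e^{-d_n}/n$. Neither number
depends on $F$, and $np_n/k_n\to\infty$.

Let $Q_{n,x,w}$ spread mass $p_n$ uniformly on $[x,x+w]$ and the
remaining mass uniformly on $[x-1,x]$. Define the Borel function
\[
\lambda_n(x)=\limsup_{i\to\infty}\pi_n(Q_{n,x,1/i}).
\]

Suppose that for some $G\in A_0$ there are $n_j\to\infty$ and
$x_j\in I_{n_j}(G)$ with $\lambda_{n_j}(x_j)\ge\beta$. Pass to a
subsequence along which these intervals are disjoint. Choose $w_j>0$
such that $[x_j,x_j+w_j]\subset I_{n_j}(G)$ and
\[
|\pi_{n_j}(Q_{n_j,x_j,w_j})-\lambda_{n_j}(x_j)|<1/j .
\]
Define $G'\in\cF$ by moving, for every $j$, all the mass of
$I_{n_j}(G)$ to $[x_j,x_j+w_j]$ and spreading it uniformly there.

Outside the intervals $I_{n_j}(G)$ we have $G'=G$. On the $j$th
interval, both $\Lambda_G$ and $\Lambda_{G'}$ lie within $d_{n_j}$ of
$\ln n_j$. So $\Lambda_{G'}\sim\Lambda_G$ in the first case of
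Theorem~\ref{T3}, and $\Lambda_{G'}\asymp\Lambda_G$ in the second. In
both cases $G'\in A_0$.

The laws $G'$ and $Q_{n_j,x_j,w_j}$ have the same restriction to
$[x_j,x_j+w_j]$. Couple two samples of size $n_j$ from them so that the
observations in this interval coincide. With probability tending to one
there are at least $k_{n_j}$ such observations, by Chebyshev's
inequality. The probability that some observation lies to the right of
the interval is at most $e^{-d_{n_j}}\to0$. So the $k_{n_j}$ largest
observations of the two samples coincide with probability tending to
one. It follows that $\liminf_j\pi_{n_j}(G')\ge\beta$, which contradicts
\eqref{beta}.

For $H\in A_1$ and $\lambda_{n_j}(x_j)\le\beta$, the same construction
gives $H'\in A_1$ with $\limsup_j\pi_{n_j}(H')\le\beta$. This again
contradicts \eqref{beta}.

\subsection{The proof of Theorem \ref{T3}}

(i) For every $F\in\cF$ and large $n$,
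\[
\Pr\bigl(X_{(n)}\notin I_n(F)\bigr)\le e^{-d_n}+\exp(-e^{d_n})\to0 .
\]
By Lemma~\ref{L2}, the test that rejects when
$\lambda_n(X_{(n)})>\beta$ is consistent.

(ii) \emph{Necessity.} Put $n_F(x)=\lfloor1/\ov F(x)\rfloor$. Then
$n_F(x)\to\infty$, and $x\in I_{n_F(x)}(F)$ eventually. By
Lemma~\ref{L2}, $A_0$ and $A_1$ are the unions over $m\in\N$ of the sets
\begin{align*}
A_{0,m}&=\{G\in A_0:\ \lambda_{n_G(x)}(x)<\beta\text{ for all }x\ge m\},\\
A_{1,m}&=\{H\in A_1:\ \lambda_{n_H(x)}(x)>\beta\text{ for all }x\ge m\}.
\end{align*}
Let $G\in A_{0,m}$ and $H\in A_{1,l}$. Their tails cannot be equal at a
point $x\ge\max(m,l)$, since then $n_G(x)=n_H(x)$. The tails are
continuous and $\ov G<\ov H$ eventually. The intermediate value theorem
therefore gives
\begin{equation}\label{nocross}
\ov G(x)<\ov H(x)\quad\text{for all }x\ge\max(m,l).
\end{equation}
Define
\[
f(x)=\sup\{\ov G(\max(x,m)):\ m\in\N,\ G\in A_{0,m}\}.
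\]
For $G\in A_{0,m}$ we have $\ov G\le f$ on $[m,\infty)$. For
$H\in A_{1,l}$, inequality \eqref{nocross} and the monotonicity of
$\ov H$ give $f\le\ov H$ on $[l,\infty)$. Thus $f$ is positive and tends
to zero. It is nonincreasing and lower semicontinuous, hence right
continuous. Let $\ov F_0=f$ on $[0,\infty)$ and $\ov F_0=1$ elsewhere.
For all $G\in A_0$ and $H\in A_1$,
\begin{equation}\label{weak}
\Lambda_H\le\Lambda_{F_0}\le\Lambda_G\quad\text{eventually}.
\end{equation}

Suppose that $\Lambda_{F_0}(x_j)/\Lambda_G(x_j)\to1$ along some sequence
$x_j\to\infty$. Put $t_j=\Lambda_G(x_j)$ and
$s_j=\Lambda_{F_0}(x_j)-1$. We may assume that both sequences are
positive and strictly increasing. Let $\kappa$ be the piecewise linear
function through $(0,0)$ and the points $(t_j,s_j)$. Then
$\kappa(t)\sim t$, so $\kappa\circ\Lambda_G=\Lambda_{G'}$ for some
$G'\in A_0$. This $G'$ violates \eqref{weak}. Hence
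$\limsup\Lambda_{F_0}/\Lambda_G<1$. The same argument with
$t_j=\Lambda_H(x_j)$ and $s_j=\Lambda_{F_0}(x_j)+1$ shows that
$\limsup\Lambda_H/\Lambda_{F_0}<1$. These two inequalities are
\eqref{sep}.

\emph{Sufficiency.} Let $q_n$ be the threshold in \eqref{max}. By
\eqref{sep} we have $\ov F_0>0$, so $q_n\to\infty$. Also
$\ov F_0(q_n)\le1/n\le\ov F_0(q_n-)$. Using \eqref{sep} and the
continuity of $H$, we get for large $n$
\[
\ov G(q_n)\le n^{-1/(1-\varepsilon)}\le n^{-1-\varepsilon},\qquad
\ov H(q_n)\ge n^{-1+\varepsilon}.
\]
The error probabilities are at most $n\ov G(q_n)$ and
$\exp(-n\ov H(q_n))$, which gives the stated bounds.

\subsection{The proof of Theorem \ref{T4}}

(i) Replace each $v\in V$, to the left of a large point $x_1$, by a
supporting line at $x_1$. The value of this line at $0$ is at most
$2v(x_1/2)$. So we may assume that every $v\in V$ is convex and
decreasing on $(0,\infty)$, with values in $(0,1]$. Put
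$\ov H_v(x)=\min(1,\,1/x+v(x))$ for $x>0$ and $\ov H_v(x)=1$ for
$x\le0$. By \eqref{beta}, $V$ is the union of the sets
\[
V_m=\{v\in V:\ \pi_n(H_v)\ge\beta\text{ for all }n\ge m\}.
\]

Suppose that $v_j\in V_m$ and $v_j(y)\to0$ for some $y\ge1$. A
subsequence converges pointwise on $(0,\infty)$ to a nonincreasing
convex function $v$ that vanishes on $[y,\infty)$. Then $H_v\in A_0$. By
convexity, $v_j'\to v'$ almost everywhere. Since $1/x+v(x)$ is strictly
decreasing, the densities
\[
\bigl(x^{-2}-v_j'(x)\bigr)\,I\bigl(1/x+v_j(x)<1\bigr),\qquad x>0,
\]
converge almost everywhere to the density of $H_v$. By Scheff\'e's lemma
the laws converge in total variation. So $\pi_n(H_v)\ge\beta$ for all
$n\ge m$, which contradicts \eqref{beta}.

Consequently $\sup\{1/v(y):\ v\in V_m,\ m\le y\}$ is finite for each
$y\ge1$, with $\sup\emptyset=1$. As a function of $y$ it is the required
bound.

(ii) Choose $\eta\in(0,1)$ and integers $n_j\ge2$ with
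$k_{n_j}\ge n_j^\eta$ and $n_{j+1}>n_j^2$. Put $t_j=\ln n_j$. The
intervals $J_j=(t_j,(1+\eta)t_j)$ are disjoint. Let $c_j$ be the
midpoint of $J_j$, and let $b_j(x)=(2/\eta)\dist(x,\R\setminus J_j)$.
Then $b_j(c_j)=t_j$, and $b_j(x)\le x$ for $x\ge0$. With $a=\eta/10$,
define for $S\subset\N$ and $x\ge0$
\[
\Lambda_S^\pm(x)=x\pm\Bigl(2ax-3a\sum_{j\in S}b_j(x)\Bigr).
\]
These continuous functions vanish at zero and have slopes between $1/5$
and $9/5$. So each equals $\Lambda_F$ on $[0,\infty)$ for some
$F\in\cF$.

Partition $\N$ into infinite sets $N_1,N_2,\ldots$ Let $A_0$ consist of
all $F\in\cF$ with $\Lambda_F\sim\Lambda^+_{N_i}$ for some $i$. Let
$A_1$ consist of all $F\in\cF$ with $\Lambda_F\sim\Lambda^-_S$ for some
$S$ that meets every $N_i$ in at most one point. Both classes are
log-closed. For such $i$ and $S$ we have
$\Lambda^+_{N_i}(x)-\Lambda^-_S(x)\ge ax$ eventually, so the classes are
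ordered.

For $j\in S$ we have $\Lambda_S^\pm(c_j)=c_j\mp a(1-\eta)t_j$. Suppose
that $F_0$ lies between the classes. Comparing it with
$\Lambda^+_{N_i}$, we find in every $N_i$ an index $j_i$ with
$\Lambda_{F_0}(c_{j_i})<c_{j_i}$. For $S=\{j_1,j_2,\ldots\}$ it follows
that $\Lambda_S^->\Lambda_{F_0}$ at all the points $c_{j_i}$. These
points are unbounded, which is a contradiction.

It remains to give the test. Put $x_n=t_j$ if $\ln n\in J_j$ for some
$j$, and $x_n=\ln n$ otherwise. Then $x_n\to\infty$ and every $b_j$
vanishes at $x_n$. Let $\nu_n=\lceil ne^{-x_n}\rceil$. In the first case
$\nu_n\le\lceil n_j^\eta\rceil\le k_{n_j}\le k_n$, and in the second
$\nu_n=1$. Reject the null hypothesis if at least $\nu_n$ observations
exceed $x_n$. This rule uses only the $k_n$ largest observations.

The number of exceedances is binomial. Its mean is
$ne^{-x_n}\exp((-2a+o(1))x_n)$ under $A_0$ and
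$ne^{-x_n}\exp((2a+o(1))x_n)$ under $A_1$. Since $ne^{-x_n}\ge1$, the
ratio of the mean to $\nu_n$ tends to $0$ and to $\infty$, respectively.
Consistency follows from the inequalities of Markov and Chebyshev.

\end{document}
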